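\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Gaussian cores and the interior of self-affine sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the attractor of the two maps $x \mapsto Mx \pm u$, where $M$ is a contracting $d \times d$ matrix and $u$ is a cyclic vector, and we prove that it has non-empty interior whenever $|\det M| \geq 0.99$. Hare and Sidorov had obtained this conclusion for $|\det M| \geq 2^{-1/d}$, and they asked whether a threshold independent of the dimension exists. With $m$ equally spaced digits our threshold is $4/(m+1)$, which is within a factor $4$ of the volume obstruction. The proof combines three ingredients: (i) the Gaussian core of a generalized Bernoulli convolution, which comes from the work of Bubeck, Eldan and Lee on convex bandits, (ii) a symmetrization recently introduced for vector balancing, and (iii) a Stam-type inequality showing that a choice of sign enlarges a convex set as a Gaussian increment would. The same method shows that bandlimited functions of $r$ variables admit one-bit quantization with error $\exp(-c\lambda^r)$ at oversampling rate $\lambda$, for a fixed low-pass decoder. This order is optimal, and to our knowledge the best previous bound was $\exp(-c\lambda)$.
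\end{abstract}

\section{Introduction}
The sums $\sum_{k \geq 0} \pm \rho^k$ fill an interval when $1/2 \leq \rho<1$, and they form a null set when $0<\rho < 1/2$. Once $\rho$ is replaced by a $d \times d$ matrix $M$, it is much harder to decide whether the sums $\sum_{k \geq 0} \pm M^k u$ fill an open set. Volume considerations show that $|\det M| \geq 1/2$ is necessary. Sufficient conditions were first found in the plane, for diagonal matrices close to the identity \cite{Gun08, DJK14}, and then for general $2 \times 2$ matrices \cite{HS16}. In arbitrary dimension the best result we know of is due to Hare and Sidorov \cite{HS15}, who showed that $|\det M| \geq 2^{-1/d}$ suffices. In terms of information, each sign supplies one bit, each multiplication by $M$ consumes $\log_2 (1/|\det M|)$ bits, and their theorem asks that the supply exceed the consumption by a factor $d$. They raised the question of whether $2^{-1/d}$ can be replaced by a constant smaller than $1$ that does not depend on $d$. We answer this question positively. The precise statement is in Section \ref{sec:main}, and a companion result on quantization is in Section \ref{sec:quantintro}. Section \ref{sec:ideas} outlines the ideas of the proof, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:open} lists some remaining questions.

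\subsection{Self-affine sets} \label{sec:main}
Let $M$ be a real $d \times d$ matrix with spectral radius smaller than $1$, and let $u \in \R^d$ be {\em cyclic}, meaning that $u, Mu, M^2u, \dots$ span $\R^d$. For $m \geq 2$ we use the $m$ digits
$$D_m = \{-(m-1), -(m-3), \dots, m-3, m-1\} ,$$
so that $D_2 = \{-1,1\}$. The attractor of the maps $x \mapsto Mx + qu$, $q \in D_m$, is the compact set
$$\cA = \left\{ \sum_{k \geq 0} q_k M^k u \; : \; q_k \in D_m \right\} .$$
Without cyclicity $\cA$ would lie in a hyperplane. Also $\Vol(\cA) \leq m |\det M| \Vol(\cA)$, so $\cA$ is a null set if $|\det M| < 1/m$.

Our results involve an amplitude $\mu$ and a threshold $\delta \in (0,1)$. We call the triple $(m,\mu,\delta)$ {\em admissible} in each of the following cases:
\begin{enumerate}
\item[(a)] $m=2$, $\mu = 0$ and $\delta = 0.99$;
\item[(b)] $m=2$, $0 \leq \mu < 1$ and $\delta = 1 - (1-\mu)^3/120$;
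\item[(c)] $m \geq 4$, $0 \leq \mu < m-3$ and $\delta = 4/(m+1-\mu)$.
\end{enumerate}

\begin{theorem} \label{th:main}
Let $(m,\mu,\delta)$ be admissible. In any dimension, if $|\det M| \geq \delta$ then $\cA$ contains a neighborhood of $\frac{\mu}{m-1} \conv(\cA)$. In particular the origin is an interior point of $\cA$ when $m=2$ and $|\det M| \geq 0.99$, and when $m \geq 4$ and $|\det M| \geq 4/(m+1)$.
\end{theorem}

Case (b) says that the attractor contains a copy of its convex hull with ratio tending to $1$ as $|\det M| \to 1$, uniformly in $d$. Applying case (a) to companion matrices gives a statement about power series.

\begin{corollary} \label{cor:zeros}
Let $(z_i)$ be a finite or countable multiset in the open unit disc, invariant under complex conjugation, with $\prod_i |z_i| \geq 0.99$. There is a power series with all its coefficients in $\{-1,1\}$ that vanishes at each $z_i$ with at least the prescribed multiplicity.
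\end{corollary}

For instance a zero of order $d$ can be placed anywhere in $[0.99^{1/d},1)$, an interval of length $\Theta(1/d)$. The threshold $2^{-1/d}$ corresponds to an interval of length $\Theta(1/d^2)$, and a zero of order $d$ is always within $O(\log(d)/d)$ of the unit circle \cite{BBBP98}.

\subsection{One-bit quantization} \label{sec:quantintro}
Fix a Schwartz function $g : \R^r \to \R$ whose Fourier transform $\hat g(\xi) = \int g(x) e^{-2\pi i x \cdot \xi} dx$ has compact support. The low-pass decoder at oversampling rate $\lambda$ maps a bounded array $y \in \R^{\Z^r}$ to the function
$$T_\lambda y (x) = \lambda^{-r} \sum_{n \in \Z^r} y_n \, g(x - n/\lambda) .$$
If $f$ is bounded, $\hat g = 1$ near the spectrum of $f$, and $\lambda$ is large, then the samples $y_n = f(n/\lambda)$ satisfy $T_\lambda y = f$. The quantization problem is to replace the samples by digits while keeping the same decoder. For $m=2$ this models one-bit analog-to-digital conversion ($r=1$) and digital halftoning ($r=2$).

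\begin{theorem} \label{th:quant}
Let $(m,\mu,\delta)$ be admissible and $V > \Vol(\supp \, \hat g)$. There are $C, \lambda_0$, depending only on $g, V, m, \delta$, such that for any $\lambda \geq \lambda_0$ and any $y \in [-\mu,\mu]^{\Z^r}$ one can find $q \in D_m^{\Z^r}$ with
$$\|T_\lambda y - T_\lambda q\|_{\infty} \leq C \, \delta^{\lambda^r / V} .$$
\end{theorem}

The power $\lambda^r$ is optimal, see Section \ref{sec:counting}. Observe also that the exponent involves the spectrum only through its volume. For $r=1$ and $m=2$ exponential accuracy is already known, with a better constant than ours \cite{Gun03, DGK11}.

\subsection{Contributions} \label{sec:ideas}

\subsubsection{The Gaussian core}
The set $\cA$ is the support of the solution to the distributional equation $Z \overset{D}{=} MZ + Xu$, where $X$ is a uniformly random digit independent of $Z$. Bubeck, Eldan and Lee \cite{BEL16} met generalized Bernoulli convolutions of this type, with a scalar contraction, under the name of {\em cores}. They needed the core to be smooth, which can fail for arithmetic reasons. Their solution was to replace the increment by a Gaussian with a proportional but smaller covariance. The equation then has an explicit solution, the {\em Gaussian core}, and since it is a fixed point one only has to compare the true increment with the Gaussian one over a single step.

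We follow this plan. Replacing $X$ by a centered Gaussian of variance $\sigma^2$ gives the core $\mathcal{N}(0,\Sigma)$, where
\begin{equation} \label{eq:core}
\Sigma = \sigma^2 \sum_{k \geq 0} (M^k u)(M^k u)^{\top}, \qquad \text{so that} \qquad \Sigma = M \Sigma M^{\top} + \sigma^2 u u^{\top} .
\end{equation}
Taking determinants in the second identity yields
\begin{equation} \label{eq:leverage}
1 + \sigma^2 u^{\top} (M \Sigma M^{\top})^{-1} u = |\det M|^{-2} .
\end{equation}
Thus the length of a digit, measured in the geometry of the Gaussian core, depends on $M$ only through its determinant. This is why the dimension disappears from Theorem \ref{th:main}.

\subsubsection{Convex sets that carry a covariance}
The comparison in \cite{BEL16} uses the convex order, and it requires shrinking the Gaussian by a factor that grows with the dimension. We need a comparison that applies to sets and in which $\sigma$ is a constant. One cannot ask that $\cA$ have large measure under the core. Indeed if $m=2$, $u = e_1$, $Me_i = e_{i+1}$ for $i<d$ and $Me_d = 0.99 e_1$, then $\cA$ is a cube whose measure is exponentially small in $d$. We ask instead that a convex subset support a density whose Fisher information is at most that of the core.

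By a {\em body} we mean a non-empty bounded open convex set which is symmetric about the origin. For a body $K$, let $\cH(K)$ be the set of non-negative $\psi \in H^1(\R^d)$ that vanish almost everywhere outside $K$ and satisfy $\int \psi^2 = 1$. The Fisher information matrix of the density $\psi^2$ is
$$J(\psi) = 4 \int \nabla \psi \, \nabla \psi^{\top} .$$
We say that $K$ {\em carries} a positive definite matrix $\Sigma$ if $J(\psi) \preceq \Sigma^{-1}$ for some $\psi \in \cH(K)$.

\subsubsection{A Stam inequality for digits}
Stam's inequality \cite{Sta59} states that inverse Fisher information is superadditive under convolution. In our language, if $K$ carries $\Sigma$ then $K + [-\pi\sigma,\pi\sigma]u$ carries $\Sigma + \sigma^2 uu^{\top}$. Our main technical result, Proposition \ref{prop:step}, is that the segment can be replaced by the finite set $D_m u$ when $u$ is short with respect to $\Sigma$: the union $K + D_m u$ contains a body that carries $\Sigma + \sigma^2 u u^{\top}$. By \eqref{eq:core} this gain restores exactly what is lost by applying $M$, so the step can be repeated forever.

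\subsection{Related work} \label{sec:related}
For $m=2$ the attractor is connected when $|\det M| \geq 1/2$, by a pigeonhole argument which also produces power series with coefficients in $\{-1,0,1\}$ and prescribed zeros \cite{SS06}. The proof in \cite{HS15} splits the digits into residue classes modulo $d$, and thereby writes $\cA$ as a sum of $d$ connected sets. The exponent $1/d$ comes from this splitting. Another line of work proves positive measure or non-empty interior for almost every member of a parametrized family, see \cite{Shm06, FF23}. Theorem \ref{th:main} has no exceptional parameters. Identities of the form \eqref{eq:leverage} are familiar in control theory, where they give the signal-to-noise ratio needed to stabilize a linear system \cite{BMF07}.

Finding a large convex subset of $(K-u) \cup (K+u)$ is the idea behind Banaszczyk's vector balancing theorem \cite{Ban98}, in which size is Gaussian measure. In their recent work on the Koml\'os conjecture, Guo, Fang and Lu \cite{GFL26} measure size by the directional total variation of a density supported on the set (see also \cite{KL26}). We take from them the scheme of Section \ref{sec:step}: lift to one more dimension, symmetrize, estimate the mean height, and pass to a slice by convexity. Variants based on the Dirichlet energy appeared shortly afterwards, and we claim no credit for that substitution. Those arguments show that a step does not make the set smaller, which is what vector balancing requires. Here the set is contracted infinitely often, so each step must provide a gain, and the gain must have the rank-one form in \eqref{eq:core}. We obtain it in Lemma \ref{lem:gain}, from a smooth window and the invariance of symmetrization under shears.

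For one-bit quantization in one variable, Daubechies and DeVore \cite{DD03} obtained superpolynomial accuracy, G\"unt\"urk \cite{Gun03} obtained exponential accuracy, and the exponent was improved in \cite{DGK11}. Lower bounds are studied in \cite{KW12}. In several variables one can run these schemes along lattice lines, which gives $\exp(-c\lambda)$. Weighted two-dimensional schemes improve the constants in the error bounds \cite{KV23}, but we are not aware of an earlier bound of the form $\exp(-\omega(\lambda))$. It matters here that the decoder is a fixed filter that treats all digits alike. With decoders that weight the digits by position, as in binary or beta expansions, accuracy exponential in the number of digits is classical.

\subsection{Open problems} \label{sec:open}
The best dimension-free threshold for two digits lies in $[1/2, 0.99]$, and we do not know its value. We chose constants that can be checked by hand. It would also be interesting to treat an arbitrary finite set of digits in $\R^d$, assuming only that the attractor is not contained in a hyperplane. Theorem \ref{th:main} covers the case where some difference of two digits is cyclic. Finally, our proof is an existence argument, and each digit in Theorem \ref{th:quant} may depend on the whole input. We do not know whether a causal or efficient quantizer can reach the same accuracy.

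\section{From one step to the attractor} \label{sec:iteration}
Both theorems rest on the following statement, which is proved in Section \ref{sec:step}. Sums of sets are Minkowski sums.

\begin{proposition} \label{prop:step}
For each admissible triple $(m,\mu,\delta)$ there is $\sigma \in (0, (m+1)/\pi]$ with the following property, in every dimension. Let $K$ be a body that carries $\Sigma$, and let $u$ be a vector such that
\begin{equation} \label{eq:short}
1 + \sigma^2 u^{\top} \Sigma^{-1} u \leq \delta^{-2} .
\end{equation}
Then there is a body $K'$ that carries $\Sigma + \sigma^2 uu^{\top}$ and satisfies
\begin{equation} \label{eq:inclusion}
K' + [-\mu,\mu] u \; \subset \; K + D_m u .
\end{equation}
\end{proposition}

We also use three elementary facts, proved in Section \ref{sec:technical}.

\begin{lemma} \label{lem:basic}
(i) If $K$ carries $\Sigma$ and $T$ is invertible, then $TK$ carries $T \Sigma T^{\top}$. (ii) The cube $(-\pi \sigma,\pi \sigma)^d$ carries $\sigma^2 I$. (iii) A body that carries $\Sigma$ contains the ellipsoid $\cE_\Sigma = \{x : x^{\top} \Sigma^{-1} x < 1\}$.
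\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\sigma$ from Proposition \ref{prop:step} and define $\Sigma$ by \eqref{eq:core}. The series converges because the spectral radius of $M$ is smaller than $1$, and $\Sigma$ is positive definite because $u$ is cyclic. We construct bodies $K_0, K_1, \dots$ which all carry $\Sigma$. By Lemma \ref{lem:basic} we can start with $K_0 = \Sigma^{1/2} (-\pi,\pi)^d$. Given $K_n$, the body $MK_n$ carries $M \Sigma M^{\top}$, and \eqref{eq:leverage} shows that this matrix satisfies \eqref{eq:short}. The proposition provides a body $K_{n+1}$ that carries $M \Sigma M^{\top} + \sigma^2 uu^{\top} = \Sigma$, with
$$K_{n+1} + [-\mu,\mu] u \; \subset \; M K_n + D_m u .$$
An induction on $n$ now gives
$$K_n + \sum_{k<n} [-\mu,\mu] M^k u \; \subset \; M^n K_0 + \sum_{k<n} D_m M^k u .$$
Each $K_n$ contains $\cE_\Sigma$. The right-hand side converges to the compact set $\cA$ in Hausdorff distance, since $K_0$ is bounded and $\|M^n\|$ decays exponentially. Hence
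$$\cE_\Sigma + \mu Y \subset \cA, \qquad \text{where} \quad Y = \left\{ \sum_{k \geq 0} y_k M^k u \; : \; |y_k| \leq 1 \right\} .$$
The set $(m-1) Y$ is convex and contains $\cA$, so it contains $\conv(\cA)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zeros}]
Suppose first that the multiset is finite, and let $P(z) = \prod_i (z - z_i)$, which has real coefficients. On the vector space $\R[z]/(P)$ let $M$ be multiplication by $z$ and let $u=1$. Then $u$ is cyclic and the eigenvalues of $M$ are the $z_i$. Theorem \ref{th:main} gives signs with $\sum_k q_k M^k u = 0$. If $l$ is smaller than the multiplicity of $z_i$, then $Q \mapsto Q^{(l)}(z_i)$ is a well-defined linear map on $\R[z]/(P)$. Applying it shows that the $l$-th derivative of $\sum_k q_k z^k$ vanishes at $z_i$.

In the infinite case, exhaust the multiset by finite ones that are invariant under conjugation, and pass to a subsequence along which each coefficient is eventually constant. The corresponding series converge locally uniformly in the disc, together with their derivatives.
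\end{proof}

\section{Analysis of one step} \label{sec:step}
In this section $K$ is a body that carries $\Sigma$, and $\psi \in \cH(K)$ satisfies $J(\psi) \preceq \Sigma^{-1}$. We take a non-negative Borel representative of $\psi$ that vanishes everywhere outside $K$, and we write
$$t = \sqrt{u^{\top} \Sigma^{-1} u} .$$
We first build a convex set in $\R^{d+1}$ (Section \ref{sec:lift}). We then show that its slices carry a larger covariance up to a certain height (Section \ref{sec:gain}), and we bound this height from below (Section \ref{sec:height}). The body $K'$ will be the slice at height $1$ (Section \ref{sec:final}). The classical facts (F1)--(F4) used along the way are stated in Section \ref{sec:technical}.

\subsection{The lift and its symmetrization} \label{sec:lift}
A {\em window} of half-width $L$ is an even continuous function $\phi \in H^1(\R)$ which is non-increasing on $[0,\infty)$, vanishes outside $(-L,L)$, and satisfies $\int \phi^2 = 1$. Its Fisher information is denoted $j = 4 \int (\phi')^2$. For example the {\em cosine window}, equal to $L^{-1/2} \cos(\pi s/(2L))$ on $(-L,L)$, has $j = \pi^2/L^2$.

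Given a window, define for $(x,s) \in \R^d \times \R$,
$$F(x,s) = \psi(x+su) \, \phi(s) .$$
Then $F \in H^1(\R^{d+1})$ and $\|F\|_2 = 1$. The derivative of $F$ in a direction $(e,c) \in \R^d \times \R$ is
$$\partial_{(e,c)} F (x,s) = (\partial_{e+cu} \psi)(x+su) \, \phi(s) + c \, \psi(x+su) \, \phi'(s) .$$
The two terms are orthogonal in $L^2$, as one sees by integrating first in $x$ and using $\int \phi \phi' = 0$. Therefore
\begin{equation} \label{eq:energyF}
4 \|\partial_{(e,c)} F\|_2^2 \leq (e+cu)^{\top} \Sigma^{-1} (e+cu) + c^2 j .
\end{equation}

Let $G(x,\cdot)$ be the symmetric decreasing rearrangement of $F(x,\cdot)$. Writing $|\cdot|$ also for Lebesgue measure on the line, this means
$$G(x,s) = \int_0^\infty \mathbf{1} \big\{ 2|s| < |\{s' : F(x,s') > v\}| \big\} \, dv .$$
We have $\|G\|_2 = 1$, and $G$ vanishes outside the set
$$B = \{(x,s) : 2|s| < |I_x|\}, \qquad \text{where} \quad I_x = \{s \in (-L,L) : x + su \in K\} .$$
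The open intervals $I_x$ are the fibers of a bounded open convex set. Hence $x \mapsto |I_x|$ is positive, concave and continuous on the open set $K + (-L,L)u$, and it is zero elsewhere. It is also even. It follows that $B$ is bounded, open and convex, and that its non-empty slices $B_s = \{x : (x,s) \in B\}$ are bodies. They satisfy $B_{-s} = B_s$. We define the {\em mean height}
$$\bar{s} = \int |s| \, G(x,s)^2 \, dx \, ds .$$

\subsection{The gain in covariance} \label{sec:gain}

\begin{lemma} \label{lem:gain}
For any $e \in \R^d$ the weak derivative $\partial_{(e,0)} G$ belongs to $L^2$, and
$$4 \|\partial_{(e,0)} G\|_2^2 \leq e^{\top} \left( \Sigma + uu^{\top}/j \right)^{-1} e .$$
\end{lemma}

\begin{proof}
Fix $c, \tau \in \R$. Translating a function of $s$ does not change its rearrangement, so $G(x+\tau e, \cdot)$ is the rearrangement of $F(x + \tau e, \cdot + \tau c)$. We apply the contraction property (F2) for each $x$ and integrate, which gives
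$$\|G(\cdot + \tau e, \cdot) - G\|_2 \leq \|F(\cdot + \tau e, \cdot + \tau c) - F\|_2 \leq |\tau| \, \|\partial_{(e,c)} F\|_2 .$$
By (F1), $4\|\partial_{(e,0)} G\|_2^2$ is at most the right-hand side of \eqref{eq:energyF}, for every $c$. The minimum over $c$ equals
$$e^{\top} \Sigma^{-1} e - \frac{(e^{\top} \Sigma^{-1} u)^2}{t^2 + j} = e^{\top} \left( \Sigma + uu^{\top}/j \right)^{-1} e ,$$
by the Sherman--Morrison formula.
\end{proof}

Lemma \ref{lem:gain} controls an average over all heights. Convexity turns it into a statement about a single slice.

\begin{lemma} \label{lem:slice}
For any $s_0 \in [0,\bar s]$ the slice $B_{s_0}$ is a body that carries $\Sigma + uu^{\top}/j$.
\end{lemma}

\begin{proof}
Let $(-H,H)$ be the set of heights with a non-empty slice. Since $G^2$ is a probability density on $B$ we have $\bar s < H$, so $B_{s_0}$ is a body. For a positive definite matrix $P$ and a body $U$ set
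\begin{equation} \label{eq:defLambda}
\Lambda_P(U) = \inf_{\chi \in \cH(U)} \tr(P J(\chi)) .
\end{equation}
By a change of variables this is four times the first Dirichlet eigenvalue of $P^{-1/2} U$. It does not increase when $U$ is enlarged. Together with the convexity of $B$ and (F3), this shows that $s \mapsto \Lambda_P(B_s)$ is convex on $(-H,H)$. This function is even, so it is also non-decreasing on $[0,H)$.

Let $p(s) = \int G(x,s)^2 dx$. For almost every $s$ with $p(s)>0$, the function $G(\cdot,s)/\sqrt{p(s)}$ belongs to $\cH(B_s)$. Using Jensen's inequality, then \eqref{eq:defLambda}, and then Lemma \ref{lem:gain} along the eigenvectors of $P$, we obtain
\begin{align*}
\Lambda_P(B_{s_0}) \leq \Lambda_P(B_{\bar s}) & \leq \int_{-H}^H \Lambda_P(B_s) \, p(s) \, ds \\
& \leq 4 \int \nabla_x G^{\top} P \, \nabla_x G \, dx \, ds \leq \tr\left( P (\Sigma + uu^{\top}/j)^{-1} \right) .
\end{align*}
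This holds for every $P$, and we conclude with Lemma \ref{lem:duality} in Section \ref{sec:technical}.
\end{proof}

With $s_0=0$ and the cosine window of half-width $\pi\sigma$ we recover the continuous statement, which needs no assumption on the length of $u$:
\begin{equation} \label{eq:stam}
K + (-\pi\sigma,\pi\sigma) u \quad \text{carries} \quad \Sigma + \sigma^2 uu^{\top} .
\end{equation}

\subsection{Two bounds on the mean height} \label{sec:height}
The first bound below is suited to two digits, and the second one to many digits.

\begin{lemma} \label{lem:height}
For any window one has
\begin{equation} \label{eq:height1}
\bar s \geq \int \left( |s| - \frac{t s^2}{2} \right) \phi(s)^2 \, ds ,
\end{equation}
and
\begin{equation} \label{eq:height2}
\bar s \geq 1.528 - \frac{27}{32} (t^2 + j) .
\end{equation}
\end{lemma}

\begin{proof}
If $\rho \geq 0$ is an integrable function on the line with rearrangement $\rho^*$, then the layer cake formula gives
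$$\int |s| \rho^*(s) \, ds = \frac14 \int_0^\infty |\{\rho > v\}|^2 \, dv = \frac14 \iint \min(\rho(s), \rho(s')) \, ds \, ds' .$$
We apply this to $\rho = F(x,\cdot)^2$, whose rearrangement is $G(x,\cdot)^2$. With $f = \psi^2$ and $w = \phi^2$ we get
$$\bar s \geq \frac14 \iint \min(w(s), w(s')) \left( \int \min(f(x+su), f(x+s'u)) \, dx \right) ds \, ds' .$$
By Cauchy--Schwarz, $\|\partial_u f\|_1 \leq 2 \|\partial_u \psi\|_2 \leq t$. The inner integral is thus
$$1 - \frac12 \|f(\cdot + su) - f(\cdot + s'u)\|_1 \geq 1 - \frac{t |s-s'|}{2} .$$
Next we write $\min(w(s),w(s')) = \int_0^\infty \mathbf{1}\{w(s)>v\} \mathbf{1}\{w(s')>v\} \, dv$. Each set $\{w>v\}$ is an interval $(-R,R)$, and
$$\frac14 \int_{-R}^R \int_{-R}^R \left( 1 - \frac{t|s-s'|}{2} \right) ds \, ds' = R^2 - \frac{t R^3}{3} = \int_{-R}^R \left( |s| - \frac{ts^2}{2} \right) ds .$$
Integrating over $v$ proves \eqref{eq:height1}.

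For the second bound, apply (F4) to $s \mapsto \chi(3s/2)$, where $\chi \in H^1(\R)$. This gives
$$\int |s| \chi^2 \geq 1.528 \int \chi^2 - \frac{27}{8} \int (\chi')^2 .$$
For almost every $x$ we have $F(x,\cdot) \in H^1(\R)$, and then (F2) allows us to take $\chi = G(x,\cdot)$ and to bound $\int (\chi')^2$ by $\int (\partial_s F(x,s))^2 ds$. It remains to integrate in $x$ and to use \eqref{eq:energyF} with $(e,c) = (0,1)$, which reads $4\|\partial_s F\|_2^2 \leq t^2 + j$.
\end{proof}

\subsection{Choice of the window} \label{sec:final}

\begin{proof}[Proof of Proposition \ref{prop:step}]
We use a window of half-width $L = m+1-\mu$, specified below, and we set $\sigma^2 = 1/j$ and $K' = B_1$. Assumption \eqref{eq:short} becomes
\begin{equation} \label{eq:short2}
t^2 + j \leq j \, \delta^{-2} .
\end{equation}

Let us first check \eqref{eq:inclusion}. Take $x \in B_1$ and $|y| \leq \mu$. The open interval $y - I_x$ has length greater than $2$, so it contains an integer $q \equiv m-1 \pmod 2$. This interval lies in $(-(m+1), m+1)$, so $q \in D_m$. Since $y - q \in I_x$ we have $x + yu \in K + qu$, as required.

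By Lemma \ref{lem:slice} it only remains to choose the window so that $\bar s \geq 1$ and $\sigma \leq (m+1)/\pi$.

\medskip
\noindent {\em Case (c).} We take the cosine window, so $\sigma = L/\pi$. Since $\delta = 4/L$, inequality \eqref{eq:short2} gives $t^2 + j \leq \pi^2/16 < 0.617$. By \eqref{eq:height2}, $\bar s \geq 1.528 - 0.521 > 1$.

\medskip
\noindent {\em Cases (a) and (b).} Let $\eta = 1-\mu \in (0,1]$, so that $L = 2+\eta$. Let $\phi_0$ be the even function equal to $1$ on $[0,2]$, equal to $0$ on $[2+\eta,\infty)$, and affine in between. We take $\phi = \phi_0/\|\phi_0\|_2$. From $\int \phi_0^2 = 4 + 2\eta/3$ and $\int (\phi_0')^2 = 2/\eta$ we get
$$\sigma^2 = \frac{1}{j} = \frac{\eta(6+\eta)}{12} \leq \frac{7}{12} < \frac{9}{\pi^2} .$$
Moreover
$$\int_0^\infty (s-1) \phi_0^2 \, ds = \frac{\eta(4+\eta)}{12}, \qquad \int_0^\infty s^2 \phi_0^2 \, ds = \frac{80 + 40 \eta + 10 \eta^2 + \eta^3}{30} .$$
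By \eqref{eq:height1} we therefore have $\bar s \geq 1$ as soon as
$$t \leq \frac{5 \eta (4+\eta)}{80 + 40\eta + 10 \eta^2 + \eta^3} .$$
The right-hand side is at least $25\eta/131$, because $69 \eta + 50 \eta^2 + 5 \eta^3 \leq 124$. In view of \eqref{eq:short2} it is enough to verify that
\begin{equation} \label{eq:numerics}
\delta^{-2} - 1 \leq \left( \frac{25}{131} \right)^2 \frac{\eta^3 (6+\eta)}{12} .
\end{equation}
In case (a) we have $\eta=1$, the left-hand side of \eqref{eq:numerics} is less than $0.0204$, and the right-hand side is more than $0.0212$. In case (b) we use $(1-x)^{-2} - 1 \leq 2.1 x$ for $0 \leq x \leq 1/120$. The left-hand side is then at most $0.0175 \eta^3$, and the right-hand side is at least $0.018 \eta^3$.
\end{proof}

\section{Quantization in several variables} \label{sec:quant}

\subsection{A bound for arbitrary filters}
For $h \in \ell^1(\Z^r)$ we write $\hat h(\theta) = \sum_n h_n e^{-2\pi i n \cdot \theta}$, and integrals in $\theta$ are over $[-1/2,1/2]^r$. In the next result a logarithmic integral plays the role of the determinant.

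\begin{proposition} \label{prop:filter}
Let $(m,\mu,\delta)$ be admissible, and let $h \in \ell^1(\Z^r)$ be real with
\begin{equation} \label{eq:logint}
\int \log \left( 1 + |\hat h(\theta)|^2 \right) d\theta < 2 \log(1/\delta) .
\end{equation}
Then for any $y \in [-\mu,\mu]^{\Z^r}$ there is $q \in D_m^{\Z^r}$ such that $\|h * (y-q)\|_\infty \leq m+1$.
\end{proposition}

We order $\Z^r$ lexicographically. The following lemma is the easy half of the prediction theorem of Szeg\H{o} and Helson--Lowdenslager \cite{HL58}.

\begin{lemma} \label{lem:szego}
Under \eqref{eq:logint} there is a finitely supported real array $a$, with $a_0=1$ and $a_n = 0$ for $n>0$, such that $\|a\|_2^2 + \|h * a\|_2^2 \leq \delta^{-2}$.
\end{lemma}

\begin{proof}
The function $w = 1 + |\hat h|^2$ is continuous and at least $1$. Let $p$ be a real trigonometric polynomial with $\|p - \log w\|_\infty \leq \eps$. Write $p = p_0 + p_- + \overline{p_-}$, where $p_0 = \int p$ and $p_-$ collects the terms with index $n<0$. Then
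$$\int |e^{-p_-}|^2 w = \int e^{p_0 - p + \log w} \leq \exp\left( \int \log w + 2\eps \right) ,$$
which is smaller than $\delta^{-2}$ for small $\eps$. The strict inequality persists when $e^{-p_-}$ is replaced by a long enough partial sum of the exponential series. Negative indices are closed under addition, so this partial sum equals $\hat a$ for a finitely supported complex array with $a_0=1$ and $a_n=0$ for $n>0$. By Parseval's identity $\int |\hat a|^2 w = \|a\|_2^2 + \|h*a\|_2^2$. Since $h$ is real, replacing $a$ by its real part does not increase this quantity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
Take $\sigma$ from Proposition \ref{prop:step} and $a$ from Lemma \ref{lem:szego}. Fix a box $W = \{-N,\dots,N\}^r$. We work in $\R^W$, with the vectors $u_v = (h_{n-v})_{n \in W}$, $v \in \Z^r$. For a finite set $S \subset \Z^r$ let
$$\Sigma_S = \sigma^2 \left( I + \sum_{v \in S} u_v u_v^{\top} \right) .$$
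Let $S_0 = (W + \supp \, a) \setminus W$. By Lemma \ref{lem:basic}(ii) and repeated use of \eqref{eq:stam}, the body
$$K_0 = (-\pi\sigma,\pi\sigma)^W + \sum_{v \in S_0} (-\pi\sigma,\pi\sigma) u_v$$
carries $\Sigma_{S_0}$.

We now add the sites of $W$ in increasing order. When $v \in W$ is reached the current set is $S = S_0 \cup \{v' \in W : v' < v\}$, and it contains $v+n$ for every non-zero $n \in \supp \, a$. For any matrix $U$ and vector $x$ one has $x^{\top} (I + UU^{\top})^{-1} x = \min_b ( \|b\|_2^2 + \|x + Ub\|_2^2)$. We apply this with $x = u_v$, with the columns $(u_{v'})_{v' \in S}$, and with the candidate $b_{v'} = a_{v'-v}$. Then $x + Ub$ is the restriction to $W$ of a translate of $h*a$, and $1 + \|b\|_2^2 = \|a\|_2^2$. Thus
$$1 + \sigma^2 u_v^{\top} \Sigma_S^{-1} u_v \leq \|a\|_2^2 + \|h*a\|_2^2 \leq \delta^{-2} .$$
Proposition \ref{prop:step} therefore applies, and it yields a body that carries $\Sigma_{S \cup \{v\}}$. Chaining the inclusions \eqref{eq:inclusion}, and using that the last body contains the origin, we obtain
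$$\sum_{v \in W} [-\mu,\mu] u_v \; \subset \; K_0 + \sum_{v \in W} D_m u_v .$$
In particular there are digits $(q_v)_{v \in W}$ such that for all $n \in W$,
$$\left| \sum_{v \in W} (y_v - q_v) h_{n-v} \right| \leq \pi \sigma \left( 1 + \sum_{v \notin W} |h_{n-v}| \right) .$$
Let $N \to \infty$ along a subsequence on which each digit is eventually constant. Since $h \in \ell^1$, dominated convergence gives $\|h*(y-q)\|_\infty \leq \pi\sigma \leq m+1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:quant}}
The support of $\hat g$ is compact and symmetric. We can thus choose a real Schwartz function $\chi$ such that $\hat \chi$ takes values in $[0,1]$, equals $1$ on $\supp \, \hat g$, and has compact support of volume $V_0 < V$. Assume that $\lambda \geq 1$ is large enough for this support to lie in $(-\lambda/2,\lambda/2)^r$, and let $k_n = \lambda^{-r} \chi(n/\lambda)$. By Poisson summation $\hat k(\theta) = \hat \chi(\lambda \theta)$ on $[-1/2,1/2]^r$. Set $R = \delta^{-\lambda^r/V}$ and $h = Rk$. Then
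$$\int \log(1+|\hat h|^2) \leq \frac{V_0}{\lambda^r} \log(2R^2) = \frac{V_0 \log 2}{\lambda^r} + \frac{V_0}{V} \, 2 \log(1/\delta) ,$$
so \eqref{eq:logint} holds for large $\lambda$. Proposition \ref{prop:filter} gives digits with $\|k * (y-q)\|_\infty \leq (m+1)/R$.

Comparing Fourier transforms shows that $\sum_n k_n \, g(x - n/\lambda) = g(x)$. Consequently $T_\lambda (y-q) = T_\lambda (k*(y-q))$, and
$$\|T_\lambda y - T_\lambda q\|_\infty \leq \frac{m+1}{R} \; \sup_x \; \lambda^{-r} \sum_n |g(x - n/\lambda)| .$$
Since $g$ is a Schwartz function the supremum is bounded uniformly over $\lambda \geq 1$, which completes the proof. \qed

\subsection{Optimality of the order} \label{sec:counting}
We recall the standard counting argument. Assume that $\mu>0$, that $\hat g = 1$ on a neighborhood of the origin, and that every $y \in [-\mu,\mu]^{\Z^r}$ can be quantized with error at most $\eps>0$. Choose $\tau>0$ and a real Schwartz function $b$ with spectrum in that neighborhood, such that $b(0)=1$ and $b$ vanishes on $\tau \Z^r \setminus \{0\}$. There is $c>0$, independent of $N$, such that all the functions
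$$f(x) = \sum_{l \in \{1,\dots,N\}^r} \alpha_l \, b(x - \tau l), \qquad |\alpha_l| \leq c ,$$
are bounded by $\mu$. For large $\lambda$ the decoder recovers each of them from its samples, and $f(\tau l) = \alpha_l$. By the decay of $g$ there is $R$, independent of $N$, such that the digits located within distance $R$ of the points $\tau l$ determine every $\alpha_l$ up to $2\eps$. Comparing volumes gives
$$\left( \frac{c}{2\eps} \right)^{N^r} \leq m^{(\lambda(\tau N + 2R) + 1)^r} ,$$
and letting $N \to \infty$ we find $\eps \geq \frac{c}{2} \, m^{-\tau^r \lambda^r}$.

\section{Technical lemmas} \label{sec:technical}
The following classical results were used in Section \ref{sec:step}.
\begin{enumerate}
\item[(F1)] A function $f \in L^2$ has a weak derivative with $\|\partial_e f\|_2 \leq C$ if and only if $\|f(\cdot + \tau e) - f\|_2 \leq C|\tau|$ for all $\tau$.
\item[(F2)] For non-negative $f_1,f_2 \in L^2(\R)$, the symmetric decreasing rearrangements satisfy $\|f_1^* - f_2^*\|_2 \leq \|f_1 - f_2\|_2$. If $f \in H^1(\R)$ is non-negative, then $f^* \in H^1(\R)$ and $\|(f^*)'\|_2 \leq \|f'\|_2$. See \cite[Sections 3.5 and 7.17]{LL01}.
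\item[(F3)] For bounded open convex sets $U_0, U_1$ and $\theta \in [0,1]$, the first Dirichlet eigenvalue of the Laplacian satisfies $\lambda_1((1-\theta) U_0 + \theta U_1) \leq (1-\theta) \lambda_1(U_0) + \theta \lambda_1(U_1)$, see \cite{BL76}. For such a set $U$, the space $H^1_0(U)$ consists of the functions in $H^1(\R^d)$ that vanish almost everywhere outside $U$.
\item[(F4)] For $f \in H^1(\R)$ one has $\int (f')^2 + \int |s| f^2 \geq 1.0187 \int f^2$. Indeed the ground state of $-\frac{d^2}{ds^2} + |s|$ is $\mathrm{Ai}(|s| - a)$, with eigenvalue $a = 1.01879\ldots$, where $-a$ is the largest zero of the derivative of the Airy function \cite[Table 10.13]{AS64}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
For (i), the function $\psi_T(x) = |\det T|^{-1/2} \psi(T^{-1}x)$ belongs to $\cH(TK)$, and $J(\psi_T) = T^{-\top} J(\psi) T^{-1}$. For (ii), take a product of cosine windows of half-width $\pi\sigma$. The diagonal entries of its Fisher information matrix equal $\sigma^{-2}$, and the other entries vanish.

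For (iii), let $\theta \neq 0$ and $b = \sup_{x \in K} |\theta \cdot x|$. Take $\psi \in \cH(K)$ with $J(\psi) \preceq \Sigma^{-1}$, and let $e = \Sigma \theta$. An integration by parts gives
$$\theta^{\top} \Sigma \theta = \theta \cdot e = - \int (\theta \cdot x) \, \partial_e (\psi^2) \, dx \leq 2 b \|\partial_e \psi\|_2 \leq b \sqrt{\theta^{\top} \Sigma \theta} .$$
Since $K$ is symmetric, its support function is therefore at least that of $\cE_\Sigma$. Both sets are open and convex, so $\cE_\Sigma \subset K$.
\end{proof}

\begin{lemma} \label{lem:duality}
Let $U$ be a body and let $Q$ be positive definite. If $\Lambda_P(U) \leq \tr(PQ)$ for every positive definite $P$, then $U$ carries $Q^{-1}$.
\end{lemma}

\begin{proof}
Let $\cJ$ be the set of symmetric matrices $Q'$ such that $Q' \succeq J(\psi)$ for some $\psi \in \cH(U)$. We have to show that $Q \in \cJ$.

The set $\cJ$ is convex. Indeed let $\psi_0, \psi_1 \in \cH(U)$, $\theta \in [0,1]$, and $\psi = ((1-\theta) \psi_0^2 + \theta \psi_1^2)^{1/2}$. The triangle inequality in $\R^2$ gives
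$$|\psi(x') - \psi(x)|^2 \leq (1-\theta) |\psi_0(x') - \psi_0(x)|^2 + \theta |\psi_1(x') - \psi_1(x)|^2 ,$$
so by (F1) we have $\psi \in \cH(U)$ and $J(\psi) \preceq (1-\theta) J(\psi_0) + \theta J(\psi_1)$.

The set $\cJ$ is also closed. If $J(\psi_k) \preceq Q_k$ and $Q_k \to Q'$, then $(\psi_k)$ is bounded in $H^1$ and supported in a fixed bounded set. By Rellich's theorem a subsequence converges, strongly in $L^2$ and weakly in $H^1$, to some $\psi \in \cH(U)$. Weak lower semicontinuity of $\|\partial_e \psi\|_2$ for each $e$ gives $J(\psi) \preceq Q'$.

If $Q \notin \cJ$, there is thus a symmetric matrix $P$ with $\tr(PQ) < \inf_{Q' \in \cJ} \tr(PQ')$. Since $\cJ$ is stable under adding positive semidefinite matrices, $P$ is positive semidefinite. Since the elements of $\cJ$ have non-negative trace, the strict inequality still holds with $P + \eps I$ in place of $P$, for small $\eps>0$. It then reads $\tr((P+\eps I)Q) < \Lambda_{P+\eps I}(U)$, which contradicts the assumption.
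\end{proof}

\begin{thebibliography}{99}

\bibitem{AS64} M. Abramowitz and I. A. Stegun. {\em Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem{Ban98} W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. {\em Random Structures \& Algorithms}, 12, 1998.

\bibitem{BBBP98} F. Beaucoup, P. Borwein, D. W. Boyd, and C. Pinner. Multiple roots of $[-1,1]$ power series. {\em Journal of the London Mathematical Society}, 57, 1998.

\bibitem{BL76} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em Journal of Functional Analysis}, 22, 1976.

\bibitem{BMF07} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. {\em IEEE Transactions on Automatic Control}, 52, 2007.

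\bibitem{BEL16} S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv preprint, 2016.

\bibitem{DJK14} K. Dajani, K. Jiang, and T. Kempton. Self-affine sets with positive Lebesgue measure. {\em Indagationes Mathematicae}, 25, 2014.

\bibitem{DD03} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. {\em Annals of Mathematics}, 158, 2003.

\bibitem{DGK11} P. Deift, C. S. G\"unt\"urk, and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. {\em Communications on Pure and Applied Mathematics}, 64, 2011.

\bibitem{FF23} D.-J. Feng and Z. Feng. Typical self-affine sets with non-empty interior. {\em Asian Journal of Mathematics}, 27, 2023.

\bibitem{Gun03} C. S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. {\em Communications on Pure and Applied Mathematics}, 56, 2003.

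\bibitem{Gun08} C. S. G\"unt\"urk. Simultaneous and hybrid beta-encodings. In {\em Conference on Information Sciences and Systems}, 2008.

\bibitem{GFL26} S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. Preprint, 2026.

\bibitem{HS15} K. G. Hare and N. Sidorov. Multidimensional self-affine sets: non-empty interior and the set of uniqueness. {\em Studia Mathematica}, 229, 2015.

\bibitem{HS16} K. G. Hare and N. Sidorov. Two-dimensional self-affine sets with interior points, and the set of uniqueness. {\em Nonlinearity}, 29, 2016.

\bibitem{HL58} H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. {\em Acta Mathematica}, 99, 1958.

\bibitem{KL26} S. R. Karingula and S. Lovett. An elementary proof of the Koml\'os conjecture. Preprint, 2026.

\bibitem{KV23} F. Krahmer and A. Veselovska. Enhanced digital halftoning via weighted sigma-delta modulation. {\em SIAM Journal on Imaging Sciences}, 16, 2023.

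\bibitem{KW12} F. Krahmer and R. Ward. Lower bounds for the error decay incurred by coarse quantization schemes. {\em Applied and Computational Harmonic Analysis}, 32, 2012.

\bibitem{LL01} E. H. Lieb and M. Loss. {\em Analysis}, second edition. American Mathematical Society, 2001.

\bibitem{Shm06} P. Shmerkin. Overlapping self-affine sets. {\em Indiana University Mathematics Journal}, 55, 2006.

\bibitem{SS06} P. Shmerkin and B. Solomyak. Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets. {\em Experimental Mathematics}, 15, 2006.

\bibitem{Sta59} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Information and Control}, 2, 1959.

\end{thebibliography}

\end{document}
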